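# The price of adaptation for random scan Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform random scan Gibbs sampler in $d$ dimensions can be slower, by a factor of order $d$, than the sampler with the best selection probabilities. We determine how much of this loss is recovered by learning the probabilities from the simulation, when the learning is counted in the cost. For log-concave targets with regular one-dimensional conditionals and a warm start, the factor drops to $d^{1/3}$, up to logarithms. An example shows that no algorithm which uses the target only through draws from its full conditionals can do better. We also determine the cost of learning nearly optimal selection probabilities.

## 1. Introduction

Markov chain Monte Carlo (MCMC) produces samples from a distribution $\pi$ by running a Markov chain that leaves $\pi$ invariant. Its cost depends heavily on tuning parameters. Theory often identifies good values [25], but in terms of features of $\pi$ that the user does not know.

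For the random scan Gibbs sampler, the parameter is the vector $\alpha$ of probabilities with which the coordinates are selected [19, 20]. Write $\tau(\alpha)$ for the relaxation time and $\tau_*$ for its minimum over $\alpha$. The uniform scan has relaxation time at most $d\tau_*$, and this order can be attained [8].

For a toy example, let $\pi$ be Gaussian with independent coordinates, except for one unknown pair with correlation $1-1/d$. The uniform scan has relaxation time $d^2$, whereas $\tau_*=3d-2$. Here the pair soon gives itself away, because it wanders much further than the other coordinates. If the slow direction is instead spread thinly over many unknown coordinates, each of them looks almost ordinary. Finding them might then take longer than running the untuned sampler.

Adaptive MCMC [13, 26] tries to learn such parameters from the simulation itself. Łatuszyński, Roberts and Rosenthal [17] gave conditions under which adapting the selection probabilities preserves ergodicity, and left the design of adaptive strategies open. Chimisov, Łatuszyński and Roberts [8] proposed maximizing the spectral gap of a Gaussian surrogate, and reported large empirical gains.

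Quantitative results so far mostly concern fixed scans. They include the entropy contraction of Ascolani, Lavenant and Zanella [2] for strongly log-concave targets, its extension to nonuniform scans by Power [24], and bounds under isoperimetry [12]. The closest work on the cost of learning is by Hird, Maire and Negrea [14]. They learn a preconditioner with the untuned chain and show that the expense is repaid when many samples are needed. The lower bounds for adaptive MCMC in [5] come from the tails of $\pi$, and do not measure the cost of not knowing the best kernel.

We ask whether adaptation can pay for itself before the first sample is produced, and by how much. For log-concave targets with regular conditionals and a warm start, we obtain two answers, both sharp in the worst case up to logarithmic factors.

- Producing one sample costs $d^{1/3}\tau_*$ coordinate updates, learning included.
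- Learning selection probabilities within a logarithmic factor of the best costs $d\,\tau_*$ updates.

The lower bounds hold for every algorithm that sees $\pi$ only through draws from its full conditionals. To our knowledge, these are the first matching bounds on the cost of adapting a Gibbs sampler.

Section 2 sets up the problem. Section 3 describes the example behind the lower bounds, whose analysis is postponed to Section 6. Sections 4 and 5 prove the two upper bounds.

## 2. Preliminaries

Let $\pi\propto e^{-U}$ be a distribution on $\mathbb R^d$, $d\ge2$, with covariance $\Sigma$. Write $x_{-i}$ for $x$ without its $i$th coordinate.

**Algorithm 2.1** (`RSG`$(\alpha)$).

1. Select $i$ with probability $\alpha_i$.
2. Replace $x_i$ by a draw from $\pi(\cdot\mid x_{-i})$.

The kernel is $P_\alpha=\sum_i\alpha_iP_i$, where $P_i$ is conditional expectation given $x_{-i}$. The relaxation time $\tau(\alpha)$ is the least constant such that
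$$\operatorname{Var}_\pi f\le\tau(\alpha)\sum_i\alpha_i\|f-P_if\|^2_{L^2(\pi)}\qquad\text{for all }f\in L^2(\pi).$$
Its reciprocal is an infimum of linear functions of $\alpha$, so $\tau_*=\min_\alpha\tau(\alpha)$ is attained. Testing with $f=x_i$ gives $\tau_*\ge d$.

An initial distribution $\nu$ is *$M$-warm* if $\nu\le M\pi$. Since $P_\alpha$ is positive semidefinite, such a $\nu$ satisfies
$$\|\nu P_\alpha^n-\pi\|_{\rm TV}\le\sqrt M\,e^{-n/\tau(\alpha)}.\tag{2.1}$$
A user who knows the best $\alpha$ therefore obtains a sample in $\tau_*$ steps, up to a logarithm.

**Definition 2.2.** The class $\mathcal C(\kappa)$ consists of the targets for which $U$ is convex and $C^2$, and
$$\partial_{ii}U(x)\le1,\qquad\operatorname{Var}_\pi(X_i\mid X_{-i}=x_{-i})\le\kappa\qquad\text{for all }i,x.$$

These two bounds concern only the one-dimensional conditionals. Strong convexity is not required, and $\Sigma$ may be arbitrarily ill-conditioned.

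**Remark 2.3.** The unit scale is a normalization, since rescaling coordinates does not change $\tau(\alpha)$. Suppose the two bounds are $s_i^{-2}$ and $\kappa s_i^2$, with $s_i$ unknown. Each conditional then has density at most $1/s_i$. Hence the median of $O(\log(d/\delta))$ distances between pairs of conditional draws lies in $[cs_i,C\sqrt\kappa s_i]$ for every $i$, with probability at least $1-\delta$. Rescaling by a common multiple of these medians puts the target in $\mathcal C(C\kappa^2)$.

**Definition 2.4.** A *conditional-draw algorithm* has access to $(\pi,\nu)$ only through two operations:

- at cost $1$, it chooses any $i$ and any $x\in\mathbb R^d$, and receives a draw from $\pi(\cdot\mid x_{-i})$;
- at cost $d$, it receives a draw from $\nu$.

Its choices may depend on the whole past and on independent randomness.

This includes the adaptive sampler `AdapRSG` of [17] with any update rule that does not depend on $\pi$, diminishing or not. It also allows restarts, parallel chains and rejection steps.

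Throughout, $c$ and $C$ are positive universal constants, and $\xi$ denotes a fresh standard Gaussian vector. The entries of a diagonal matrix $D$ are written $D_i$, and $\alpha_D=(D_i/\operatorname{tr}D)_{i}$. We use the following known facts.

**(F1)** A log-concave law with covariance $\Sigma$ satisfies $\operatorname{Var}f\le\psi\|\Sigma\|\,\mathbb E|\nabla f|^2$, where $\psi=C\log d$ (Klartag [16]).

**(F2)** If $\rho\propto e^{-V}$ with $\nabla^2V\succeq aI$, then (see [4])
$$\operatorname{Var}_\rho f\le\tfrac1a\mathbb E_\rho|\nabla f|^2,\qquad\tfrac a2W_2^2(\mu,\rho)\le{\rm KL}(\mu|\rho)\le\tfrac1{2a}\mathbb E_\mu\big|\nabla\log\tfrac\mu\rho\big|^2 .$$

**(F3)** A log-concave vector satisfies $\mathbb P\big(|X|>r(\mathbb E|X|^2)^{1/2}\big)\le e^{1-r}$ [21]. Consequently its $L^1$ and $L^2$ norms are comparable, and its $L^q$ norm is at most $Cq$ times its $L^2$ norm.

## 3. A counter-example

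One might hope that a well-designed adaptive sampler is nearly as fast as the optimally tuned one. The following example shows that this is false, even for targets whose conditionals are almost Gaussian.

**Example 3.1.** Fix an integer $B$ with $16\le B\le(d/2)^{1/3}$, and put $k=\lfloor d/B\rfloor$. Take disjoint groups $G_1,\dots,G_k$ of $B$ coordinates each. Let $S$ contain exactly one coordinate from each group, and let $b\in\mathbb R^d$ satisfy $\|b\|_\infty\le B^{-1/2}$. With $R=3\sqrt{\log d}$, define
$$\phi(z)=\int_0^ze^{-(|r|-R)_+^2/2}\,dr,\qquad w_S(x)=\frac1{\sqrt k}\sum_{i\in S}\phi(x_i).$$
The target and the initial distribution are
$$\pi_{S,b}(x)\propto e^{-|x-b|^2/2}\int_{-\sqrt B}^{\sqrt B}\exp\Big(\theta w_S(x)-\frac{\theta^2}2-\frac{\theta^2}B\Big)d\theta,\qquad\nu_b=N(b,I).\tag{3.1}$$
Put $\gamma=\sqrt{B/k}\sum_{i\in S}b_i$. We call $(S,b)$ *admissible* if $|\gamma|\le\frac12\log d$.

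In effect, the coordinates in $S$ share a random shift $\theta/\sqrt k$ of size $\sqrt{B/k}$. Heuristically, testing whether one coordinate belongs to $S$ takes $k/B$ draws, so finding $S$ takes $d^2/B^2$. Ignoring $S$ gives relaxation time $dB$. These costs agree when $B=d^{1/3}$.

The other two ingredients close off shortcuts. The cutoff $\phi$ stops an algorithm from probing $S$ with very large $x$. The unknown $b$ forces it to examine a positive fraction of $S$.

**Theorem 3.2.** *Let $d$ be large enough. Every admissible instance has $d\le\tau_*\le8d$ and a $d$-warm $\nu_b$, and its target belongs to $\mathcal C(2)$ after a fixed rescaling. Consider any conditional-draw algorithm of cost at most*
$$n\le\frac{c\,d^2}{B^2\log d}.$$

*(a) If it outputs selection probabilities $\hat\alpha$, then for some instance with $b=0$ we have $\tau(\hat\alpha)\ge cB\tau_*$ with probability at least $1/2$.*

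*(b) If it outputs a point, and also $n\le cBd$, then for some admissible instance the law of that point is at total variation distance at least $c$ from $\pi_{S,b}$.*

**Remark 3.3.** With $B=\lfloor(d/\log d)^{1/3}\rfloor$, part (b) shows that one sample costs at least $c(d/\log d)^{1/3}\tau_*$. With $B$ a power of $\log d$, part (a) shows that nearly optimal selection probabilities cost at least $d\tau_*$ divided by a power of $\log d$.

The proof is given in Section 6.

## 4. Learning—the first sample

Fix $\delta\in(0,1/2]$ and a known upper bound $t\ge\tau_*$. Put
$$\ell=\lceil C_0\,\kappa\log(tM/\delta)\rceil .$$
The universal constant $C_0$ is large enough that $\ell$ absorbs the constants below, and that
$$\max(\psi,\kappa)\le\ell,\qquad(\ell tM/\delta)^{100}\le e^\ell.\tag{4.1}$$

**Theorem 4.1.** *Let $\pi\in\mathcal C(\kappa)$ and let $\nu$ be $M$-warm. The conditional-draw algorithm `LearnRSG` below has cost at most $\ell^Cd^{1/3}t$. It outputs selection probabilities $\hat\alpha$ and a point $X$ such that*
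$$\mathbb P\big(\tau(\hat\alpha)\le\ell^Cd^{1/3}t\big)\ge1-\delta,\qquad\|\operatorname{Law}(X)-\pi\|_{\rm TV}\le\delta .$$

**Remark 4.2.**

1. By Remark 3.3, the exponent $1/3$ cannot be lowered.
2. The value of $\tau_*$ need not be known. Given a budget, take the largest $t$ that it allows. The conclusion holds as soon as this $t$ is at least $\tau_*$.
3. Our powers of $\ell$ are large and have not been optimized. The theorem identifies the dependence on $d$; its constants are not meant for practical use.

We first reduce the problem to finding a diagonal matrix of small trace that dominates $\Sigma$. We then describe the algorithm, show that it detects slow directions, and show that it does not assign too much weight.

### 4.1. Relaxation times and covariances

The next lemma replaces the strong convexity used in [2, 24] by a Poincaré inequality. Its proof uses the $L^2$ duality method, as in [9].

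**Lemma 4.3.** *Let $U$ be convex and $C^2$, with $\partial_{ii}U\le L$. If $\operatorname{Var}_\pi f\le\sum_iD_i\mathbb E_\pi(\partial_if)^2$ for all smooth $f$, then $\tau(\alpha_D)\le2L\operatorname{tr}D$.*

*Proof.* Let $\mathcal L_i=\partial_{ii}-(\partial_iU)\partial_i$. For $u\in C_c^\infty$, put $g=-\sum_iD_i\mathcal L_iu$. Integration by parts gives
$$\langle\mathcal L_iu,\mathcal L_ju\rangle=\mathbb E(\partial_{ij}u)^2+\mathbb E[\partial_{ij}U\,\partial_iu\,\partial_ju].$$
By convexity, $\sum_iD_i^2\mathbb E(\partial_{ii}u)^2\le\|g\|^2$. Also $\sum_iD_i\mathbb E(\partial_iu)^2=\langle u-\mathbb Eu,g\rangle$, so this sum is at most $\|g\|^2$ by the hypothesis. The Cramér–Rao inequality gives $D_i\ge\operatorname{Var}X_i\ge1/L$. Hence
$$\sum_iD_i\|\mathcal L_iu\|^2\le2L\|g\|^2.$$
Since $P_i\mathcal L_iu=0$,
$$\langle f,g\rangle=-\sum_iD_i\langle f-P_if,\mathcal L_iu\rangle\le\Big(2L\sum_iD_i\|f-P_if\|^2\Big)^{1/2}\|g\|.$$
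The functions $g$ are dense among the centred functions of $L^2(\pi)$ [9], and the claim follows. ∎

**Corollary 4.4.** *Let $\pi\in\mathcal C(\kappa)$.*

*(a) If $D$ is diagonal and $\Sigma\preceq D$, then $\tau(\alpha_D)\le2\psi\operatorname{tr}D$.*

*(b) There is a diagonal $D^*\succeq\Sigma$ with $\operatorname{tr}D^*=\kappa\tau_*$.*

*Proof.* For (a), apply (F1) to $D^{-1/2}X$, and then Lemma 4.3. For (b), test the definition of $\tau(\alpha)$ on linear functions. This gives $\Sigma\preceq\kappa\tau(\alpha)\operatorname{diag}(\alpha)$ for the optimal $\alpha$. ∎

The matrix $D^*$ is used only in the analysis.

### 4.2. The algorithm

For a positive diagonal matrix $\Delta$, let
$$\pi_{\Delta,y}(x)\propto\pi(x)\exp\Big(-\sum_i\frac{(x_i-y_i)^2}{2\Delta_i}\Big).$$
This is the law of $X\sim\pi$ given $X+\Delta^{1/2}\xi=y$. Alternately adding noise and drawing from this law is a two-block Gibbs sampler, known as the proximal sampler [7, 18]. Our pilot run uses it at two scales. Put
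$$m=\lceil t\,d^{-2/3}\rceil,\qquad T=\ell^{21}.$$

**Algorithm 4.5** (`Pilot`$(D)$).

1. Draw $X\sim\nu$, and draw $K$ uniformly from $\{0,\dots,T-1\}$. Repeat $K$ times: replace $X$ by a draw from $\pi_{D,\,X+D^{1/2}\xi}$.
2. Set $Y=X+D^{1/2}\xi$.
3. Draw $X_0\sim\pi_{D,Y}$. For $j=1,\dots,m$, set $Y_j=X_{j-1}+(D/m)^{1/2}\xi$ and draw
$$X_j\sim\pi_{D/(m+1),\,(Y+mY_j)/(m+1)}.$$
Let $\bar X=m^{-1}\sum_{j=1}^mX_j$.
4. Repeat step 3 independently with the same $Y$, obtaining $\bar X'$. Return $Z=\bar X-\bar X'$.

Given $Y$, step 3 is a stationary proximal sampler for $\pi_{D,Y}$. Thus $|Z_i|$ measures the Monte Carlo error of the $i$th coordinate. We double the weight of each coordinate whose error is large compared with its weight.

**Algorithm 4.6** (`LearnRSG`).

1. Set $D=\ell^8mI$.
2. Perform $\ell$ rounds. In each round, run `Pilot`$(D)$ independently $\ell^{12}$ times. Then double every $D_i$ for which at least one pilot gave
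$$|Z_i|>\frac{D_i}{\ell^6\sqrt t}.\tag{4.2}$$
If $\operatorname{tr}D$ ever exceeds $\ell^{23}d^{1/3}t$, stop with an arbitrary output.
3. Set $\hat\alpha=\alpha_D$. Run `RSG`$(\hat\alpha)$ for $\lceil\ell^{42}d^{1/3}t\rceil$ steps from a fresh draw of $\nu$, and output the final state.

The draws from $\pi_{\Delta,y}$ are implemented by the next lemma. Each is started from the point $x$ to which noise was last added in forming $y$.

**Lemma 4.7.** *Suppose that $\Delta_i\ge\ell^7$ for all $i$ and $\operatorname{tr}\Delta\le e^\ell$. There is a conditional-draw procedure of cost at most $3\ell^4\operatorname{tr}\Delta$ whose output law $Q(x,y,\cdot)$ satisfies*
$$\mathbb E\|Q(X,Y,\cdot)-\pi_{\Delta,Y}\|_{\rm TV}\le e^{-\ell}\qquad\text{when }X\sim\pi,\ Y=X+\Delta^{1/2}\xi .$$

*Proof.* Write $\rho=\pi_{\Delta,y}\propto e^{-V}$, so that $\nabla^2V\succeq\Delta^{-1}$ and $\partial_{ii}V\le2$. First consider exact Gibbs updates for $\rho$: one systematic sweep from $x$, followed by $\lceil\ell^2\operatorname{tr}\Delta\rceil$ random scan steps with probabilities $\alpha_\Delta$.

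Each random scan step multiplies ${\rm KL}(\cdot|\rho)$ by at most $1-1/(2\operatorname{tr}\Delta)$. This is the contraction of [2, 24], whose argument we recall. Let $x+w(x)$ be the Knothe–Rosenblatt map from $\mu$ to $\rho$, and put $r_i=1/(2\Delta_i)$. A Gibbs update of coordinate $i$ lowers the relative entropy at least as much as the map $x_i\mapsto x_i+r_iw_i(x)$ does. By the change of variables formula and concavity of the logarithm, that map changes it by at most
$$r_i\,\mathbb E_\mu\Big[w_i\partial_iV+\frac{w_i^2}{2\Delta_i}-\log(1+\partial_iw_i)\Big].$$
By strong convexity, these expectations sum to at most
$$\mathbb E_\mu[V(x+w)-V(x)-\log\det(I+\nabla w)]=-{\rm KL}(\mu|\rho).$$
Averaging with weights $\alpha_\Delta$ gives the contraction.

Every conditional density of $\rho$ is at most $1$, so the law after the initial sweep has density at most $1$. Averaged over $x\sim\rho$, its relative entropy is therefore at most the entropy of $\rho$. This is at most $\frac12\sum_i\log(2\pi e\Delta_i)\le e^\ell$. By Pinsker's inequality, the exact chain ends with mean total variation error at most $e^{-2\ell}$.

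We now simulate an update of coordinate $i$. Put $\zeta=(y_i-x_i)/\sqrt{\Delta_i}$. The required law is $\pi(\cdot\mid x_{-i})$ reweighted by
$$g(z)=\exp\Big(\frac{\zeta(z-x_i)}{\sqrt{\Delta_i}}-\frac{(z-x_i)^2}{2\Delta_i}\Big).$$
Draw $z\sim\pi(\cdot\mid x_{-i})$ and accept it with probability $\min(1,g(z)/e)$. Make at most $\ell^2$ attempts, and keep $x_i$ if all fail.

Let $a$ be the mean of $\pi(\cdot\mid x_{-i})$. By (F3), this conditional gives mass at most $e^{1-r/\sqrt\ell}$ to $\{|z-a|>r\}$. Along the exact chain, the current state and $Y$ keep the joint law of $(X,Y)$. So, except with probability $C\exp(-\ell^{3/2})$, we have $|\zeta|\le\ell$ and $|x_i-a|\le\ell^2$.

On that event, $1/e\le g\le e$ on $\{|z-a|\le\ell^2\}$, and $g(z)\le\exp(2\ell^{-5/2}|z-a|)$ elsewhere. Each attempt therefore succeeds with probability at least $c$, and an accepted draw has total variation error at most $C\exp(-\ell^{3/2}/2)$. Summing these errors over at most $3\ell^2e^\ell$ updates proves the lemma. ∎

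Until the proof of Theorem 4.1, we treat the draws from $\pi_{\Delta,y}$ as exact.

### 4.3. Slow directions are detected

Fix $D$ and put $\sigma^2=\|D^{-1/2}\Sigma D^{-1/2}\|$. In this subsection we use the coordinates $D^{-1/2}x$. The noise in steps 1 and 2 of the pilot is then standard, and the covariance $\Sigma_D$ of the target has norm $\sigma^2$. Write $\pi_y=\pi_{I,y}$, and let $A(y)\preceq I$ be its covariance.

The pilot may be far from equilibrium. The next lemma shows that it nevertheless reaches a region where any given direction of nearly maximal variance is locally wide.

**Lemma 4.8.** *Let $\sigma\ge\ell^8$, and let $v$ be a unit vector with $v^\top\Sigma_Dv\ge\sigma^2/4$. Then the point $Y$ of step 2 satisfies $\mathbb E[v^\top A(Y)v]\ge\ell^{-5}$.*

*Proof.* Let $\rho=e^{-V}$ be the convolution of $\pi$ with $N(0,I)$. It is log-concave. Let $\bar\rho$ be the law of $Y$, so that $\bar\rho\le M\rho$.

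*Step 1: the Fisher information is small.* Let $\mu_j$ be the law of $X$ after $j$ repetitions in step 1, and let $\rho_j=\mu_j*N(0,I)$. The vector $\nabla\log(\rho_j/\rho)(y)$ is the difference between the posterior means given $y$ under the priors $\mu_j$ and $\pi$. By (F2) for $\pi_y$, the chain rule and data processing,
$$\mathbb E_{\rho_j}\Big|\nabla\log\frac{\rho_j}\rho\Big|^2\le2\big[{\rm KL}(\mu_j|\pi)-{\rm KL}(\rho_j|\rho)\big]\le2\big[{\rm KL}(\mu_j|\pi)-{\rm KL}(\mu_{j+1}|\pi)\big].$$
Fisher information is convex, and $\bar\rho$ is the average of $\rho_0,\dots,\rho_{T-1}$. Hence
$$\mathbb E_{\bar\rho}|\nabla\log(\bar\rho/\rho)|^2\le2T^{-1}\log M\le2\ell^{-20}.\tag{4.3}$$

*Step 2: a short transport that moves along $v$.* Split $\rho$ at the median of $v\cdot y$. By (F3), the two conditional means of $v\cdot y$ differ by at least $c\sigma$. Let $\rho'$ be the conditional law whose mean is further from that of $\bar\rho$. Let $y+w(y)$ be the Brenier map from $\bar\rho$ to $\rho'$. Then
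$$|\mathbb E\,v\cdot w(Y)|\ge c\sigma.\tag{4.4}$$

By (F1), $\rho$ has Poincaré constant at most $p=\psi(\sigma^2+1)$. Along the Langevin flow for $\rho$ from an $M$-warm law, the relative entropy at time $s$ is at most $\min(\log M,Me^{-2s/p})$. The $W_2$ distance travelled in a time interval of length $p$ is at most $\sqrt{pH}$, where $H$ is the relative entropy lost in that interval [23]. Apply Cauchy–Schwarz to the first $\lceil\log M\rceil$ intervals, and sum a geometric series for the rest. This gives $W_2(\bar\rho,\rho)\le\sqrt p(\log M+3)$. The same argument applies to $\rho'\le2\rho$. Thus
$$(\mathbb E|w(Y)|^2)^{1/2}\le W:=\ell^2\sigma .$$

*Step 3: $V$ is nearly flat along $w$.* Displacement convexity of entropy [1, Chapter 10] gives
$$\int\rho'\log\rho'-\int\bar\rho\log\bar\rho\ge\int\nabla\bar\rho\cdot w .$$
It applies because $\bar\rho$ is a Gaussian convolution, and so is smooth with finite Fisher information. Put $\beta=V(Y+w)-V(Y)-\nabla V(Y)\cdot w\ge0$. Adding the terms involving $V$, and using (4.3), we obtain
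$$\mathbb E\beta\le{\rm KL}(\rho'|\rho)+\sqrt2\,\ell^{-10}W\le3\ell^{-10}W,$$
since ${\rm KL}(\rho'|\rho)=\log2$ and $W\ge\ell^{10}$.

For a unit vector $u$, put $q=u^\top(I-A(y))u\in[0,1]$. For $\eta>0$,
$$V(y+\eta u)-V(y)-\eta\nabla V(y)\cdot u=\frac{\eta^2}2-\log\mathbb E_{\pi_y}e^{\eta u\cdot(X-\mathbb E_{\pi_y}X)}\ge\frac{\eta^2q}2-C\eta^3.$$
Here we used Taylor's formula. Under every exponential tilt of $\pi_y$, the variable $u\cdot X$ is log-concave with variance at most $1$, so its third cumulant is bounded.

The left side divided by $\eta$ is nondecreasing in $\eta$, because $V$ is convex. Take $u=w/|w|$ and treat the cases $|w|\ge\eta$ and $|w|<\eta$ separately. This gives
$$|w|q\le2\beta/\eta+C\eta|w|+\eta .$$
With $\eta=\ell^{-5}$ we obtain $\mathbb E[|w|q]\le C\ell^{-5}W$.

*Step 4: conclusion.* Writing $I=A+(I-A)$ gives $|v\cdot w|\le|w|\sqrt{v^\top Av}+|w|\sqrt q$. By (4.4) and Cauchy–Schwarz,
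$$c\sigma\le\ell^2\sigma\big(\mathbb E\,v^\top A(Y)v\big)^{1/2}+C\ell^{-1/2}\sigma .$$
Hence $\mathbb E\,v^\top A(Y)v\ge c\ell^{-4}\ge\ell^{-5}$. ∎

A locally wide direction has a large Monte Carlo error. We must also exclude the possibility that this error is carried by rare excursions of single coordinates, which a few pilots would miss. Part (b) below does this.

**Lemma 4.9.** *For every unit vector $v$ and every Lipschitz function $g$:*

*(a) $\operatorname{Var}(v\cdot Z\mid Y)\ge\frac12(v^\top A(Y)v)^2$;*

*(b) $\operatorname{Var}(g(Z)\mid Y)\le6\,\mathbb E(|\nabla g(Z)|^2\mid Y)$.*

*Proof.* Condition on $Y$. The chain $(X_j)$ is stationary, and its kernel $P$ is a positive semidefinite self-adjoint contraction on $L^2(\pi_Y)$.

(a) Put $a=v^\top A(Y)v\le1$. The Dirichlet form of $v\cdot x$ is $\mathbb E\operatorname{Var}(v\cdot X_1\mid Y_1)\le1/m$. Since $1-\lambda^j\le j(1-\lambda)$ on $[0,1]$, the spectral theorem gives
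$$\operatorname{Cov}(v\cdot X_i,v\cdot X_j)\ge(a-|i-j|/m)_+ .$$
For each $i$, at least $am/2$ indices $j$ satisfy $|i-j|\le am/2$. Thus $\operatorname{Var}(v\cdot\bar X)\ge a^2/4$, and (a) follows.

(b) We use a martingale argument in the style of [11]. Let $G(y)=\mathbb E[f(X_1)\mid Y_1=y]$. Then $\nabla G=m\operatorname{Cov}(f(X_1),X_1\mid Y_1=y)$. By (F2), $|\nabla G(y)|^2\le\mathbb E[|\nabla f(X_1)|^2\mid Y_1=y]$. Combining this with the Gaussian half of the step gives
$$|\nabla Pf|^2\le P|\nabla f|^2,\qquad P(f^2)-(Pf)^2\le\frac2mP|\nabla f|^2.\tag{4.5}$$

Let $F=g(\bar X)$ with $g$ smooth and Lipschitz, and put $F_j=\mathbb E[F\mid X_0,\dots,X_j]$. Write $\nabla_j$ for the gradient in $x_j$. The first inequality in (4.5) gives, in $L^2$ norms,
$$\|\nabla_jF_j\|\le\|\nabla_jF\|+\|\nabla_{j+1}F_{j+1}\|.$$
Therefore $\|\nabla_jF_j\|\le\|\nabla g(\bar X)\|$ for all $j$. Now sum the variances of the martingale increments, using (F2) for $X_0$ and (4.5) for the $m$ later steps. This yields $\operatorname{Var}F\le3\,\mathbb E|\nabla g(\bar X)|^2$.

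Tensorizing over $\bar X$ and $\bar X'$ proves (b) for smooth $g$. The general case follows by mollification, since $Z$ has a density. ∎

**Corollary 4.10.** *If $\sigma\ge\ell^8$, then with probability at least $1-de^{-\ell}$ one round replaces $\sigma^2$ by at most $\frac34\sigma^2$.*

*Proof.* In the present coordinates, (4.2) reads $|Z_i|>z_i$, where $z_i^2=D_i/(\ell^{12}t)$. Let $p_i$ be the probability of this event, and put
$$E=\{i:D_i<D_i^*,\ p_i\le\ell^{-11}\},\qquad O=\{i:D_i\ge D_i^*\}.$$
Since $\operatorname{tr}D^*\le\ell t$, we have $\sum_{i\in E}z_i^2\le\ell^{-11}$.

Let $v$ be a unit vector supported on $E$. Split each $Z_i$ into its truncation to $[-z_i,z_i]$ and a remainder. The truncated part of $v\cdot Z$ is at most $\ell^{-11/2}$ in absolute value. Lemma 4.9(b), applied to the remainder, then gives
$$\mathbb E\operatorname{Var}(v\cdot Z\mid Y)\le2\ell^{-11}+12\sum_iv_i^2p_i\le14\ell^{-11}.$$
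If $v^\top\Sigma_Dv\ge\sigma^2/4$, Lemmas 4.8 and 4.9(a) would make the left side at least $\ell^{-10}/2$, a contradiction. So the block of $\Sigma_D$ on $E$ has norm at most $\sigma^2/4$.

The block on $O$ has norm at most $1$, because $\Sigma\preceq D^*$. As $\Sigma_D$ is positive semidefinite, its block on $E\cup O$ has norm at most $\sigma^2/4+1\le\sigma^2/2$.

With probability at least $1-de^{-\ell}$, every coordinate with $p_i>\ell^{-11}$ is doubled. The set $N$ of undoubled coordinates then lies in $E\cup O$. Writing $I_N$ for the projection onto these coordinates, the new value of $\sigma^2$ is
$$\tfrac12\big\|\Sigma_D^{1/2}(I+I_N)\Sigma_D^{1/2}\big\|\le\tfrac12\sigma^2+\tfrac14\sigma^2 .\qquad∎$$

### 4.4. The total weight stays small

We return to the original coordinates. Averaging $m$ steps gains a factor $\sqrt m$ in the following bound, although some directions may mix very slowly.

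**Lemma 4.11.** *If $D\succeq\ell^8mI$, then $\|Z\|_1\le\ell^3t/\sqrt m$ with probability at least $1-Me^{-\ell}$.*

*Proof.* Since $\nu\le M\pi$, it suffices to treat $\nu=\pi$ with failure probability $e^{-\ell}$. We may assume that $\pi$ is centred. Put $|x|_*=|(D^*)^{-1/2}x|$, and for a random vector let $\|X\|_*=(\mathbb E|X|_*^\ell)^{1/\ell}$.

We first construct a Stein kernel, as in [10]. In the coordinates $(D^*)^{-1/2}x$, the target has Poincaré constant at most $\psi$. Let $J_s$ be the Jacobian of its Langevin semigroup at time $s$ applied to the identity map. Convexity gives $\|J_s\|\le1$ pointwise [4], and the Poincaré inequality gives $\mathbb E\|J_s\|_{\rm HS}^2\le de^{-2s/\psi}$. So the operator norm of $J=\int_0^\infty J_s\,ds$ has $L^\ell$ norm at most
$$\int_0^\infty\min\big(1,(de^{-2s/\psi})^{1/\ell}\big)\,ds=\frac\psi2(\log d+\ell)\le\ell^2 .$$
Put $\Gamma=(D^*)^{1/2}J(D^*)^{1/2}$. The semigroup representation of the covariance gives
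$$\mathbb E_\pi[Xf(X)]=\mathbb E_\pi[\Gamma(X)\nabla f(X)]\tag{4.6}$$
for bounded smooth $f$ with bounded gradient.

Next we use a forward and backward martingale decomposition, following the idea of [22]. Write $X_j=a_j+b_j+c_j$, where
$$a_j=\Gamma(X_j)D^{-1}(Y-X_j),\qquad b_j=m\,\Gamma(X_j)D^{-1}(Y_j-X_j).$$
Apply (4.6) with $f$ equal to the Gaussian likelihood of $(Y,Y_j)$. This shows that $\mathbb E[c_j\mid Y,Y_j]=0$. Since $X_j$ is drawn afresh given $(Y,Y_j)$, the $c_j$ are martingale differences.

Given $Y$, $X_j$ and the later part of the run, stationarity gives $Y_j\sim N(X_j,D/m)$. So the $b_j$ are martingale differences in reversed time.

For each $j$, the vectors $D^{-1/2}(Y-X_j)$ and $(D/m)^{-1/2}(Y_j-X_j)$ are standard Gaussian and independent of $X_j\sim\pi$. Hence
$$\|a_j\|_*\le\ell^2\sqrt\ell\,\Big(\sum_i\frac{D_i^*}{D_i}\Big)^{1/2}\le\sqrt{t/m},\qquad\|b_j\|_*\le\sqrt t .$$
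By (F3), $\|X_j\|_*\le C\ell\sqrt d$. Since $d\le t$, it follows that $\|c_j\|_*\le C\ell\sqrt t$.

Burkholder's inequality in Hilbert space [6] bounds $\|\sum_jc_j\|_*$ by $\ell(\sum_j\|c_j\|_*^2)^{1/2}$, and likewise for the $b_j$. Thus $\|Z\|_*\le C\ell^2\sqrt{t/m}$. The lemma follows from Markov's inequality and $\|Z\|_1\le(\operatorname{tr}D^*)^{1/2}|Z|_*\le\sqrt{\ell t}\,|Z|_*$. ∎

*Proof of Theorem 4.1.* First suppose that the draws from $\pi_{\Delta,y}$ are exact. Each pilot starts from a fresh draw of $\nu$, so the preceding results apply conditionally on the earlier rounds.

On the event of Lemma 4.11, the coordinates that satisfy (4.2) in one pilot have total weight at most
$$\ell^6\sqrt t\,\|Z\|_1\le\ell^9\,\frac{t^{3/2}}{\sqrt m}\le\ell^9d^{1/3}t .$$
The initial trace is $\ell^8md\le2\ell^8d^{1/3}t$. (Balancing $md$ against $t^{3/2}/\sqrt m$ is the source of the exponent $1/3$.) There are $\ell^{13}$ pilots in all. So, except with probability $\ell^{13}Me^{-\ell}$, the algorithm does not stop early.

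The quantity $\sigma^2$ never increases, and initially it is at most $\kappa t$. By Corollary 4.10 and (4.1), it ends below $\ell^{16}$, except with further probability $\ell de^{-\ell}$. Then $\Sigma\preceq\ell^{16}D$, and Corollary 4.4(a) gives
$$\tau(\hat\alpha)\le2\psi\ell^{16}\operatorname{tr}D\le\ell^{41}d^{1/3}t .$$
By (2.1), step 3 then has error at most $\sqrt Me^{-\ell}$.

Now implement the draws by Lemma 4.7. Its hypotheses hold for $\Delta=D$ and for $\Delta=D/(m+1)$. If a pilot started from $\pi$, each input pair $(x,y)$ would have the law required in that lemma. From $\nu$, its law is at most $M$ times that law. Couple the exact and the implemented algorithms until they first differ. There are at most $\ell^{35}t$ such draws, so they differ with probability at most $\ell^{35}tMe^{-\ell}$. By (4.1), all these errors sum to at most $\delta$.

Finally, one pilot costs at most $d+3\ell^4(T+3)\operatorname{tr}D\le\ell^{26}\operatorname{tr}D$. The total cost is therefore at most $\ell^{63}d^{1/3}t$. ∎

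## 5. Learning—nearly optimal selection probabilities

When many samples are needed, it is worth learning for longer. We keep the notation of Section 4.

**Theorem 5.1.** *Let $\pi\in\mathcal C(\kappa)$ and let $\nu$ be $M$-warm. There is a conditional-draw algorithm of cost at most $\ell^Cd\,t$ whose output satisfies*
$$\tau(\hat\alpha)\le C\kappa(\log d)\,\tau_*$$
*with probability at least $1-\delta$.*

By Theorem 3.2(a), the factor $d$ in the cost is necessary up to logarithms. The algorithm solves a semidefinite program related to the pseudo-spectral gap of [8]. As in the rounding method of [15], rough estimates from few samples are used to make the next samples cheaper.

*Proof.* Start with the uniform scan. For $j=0,1,\dots,\lceil\log_2d\rceil$, put $N=2^j\ell^4$ and perform the following stage.

1. Run $2N$ independent copies of the current sampler from $\nu$, each for $\lceil\ell^4t(1+2^{-j}d)\rceil$ steps.
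2. Pair the endpoints. Let $Z_1,\dots,Z_N$ be the differences within pairs, divided by $\sqrt2$. Put $\hat\Sigma=N^{-1}\sum_aZ_aZ_a^\top$ and $\hat r=2^{-j}\operatorname{tr}\hat\Sigma$.
3. Let $D$ minimize $\operatorname{tr}D$ among diagonal matrices with $D\succeq\hat\Sigma+\hat rI$. Adopt $\alpha_D$.

Each stage costs at most $C\ell^8dt$. We show by induction that, with high probability, stage $j$ ends with
$$\tau(\alpha_D)\le24\psi\kappa\tau_*(1+2^{-j}d).\tag{5.1}$$
By the previous stage, or by the bound $d\tau_*$ when $j=0$, each run lasts at least $\ell$ relaxation times. By (2.1), we may treat the endpoints as exact independent samples, at a total variation cost of $2N\sqrt Me^{-\ell}$. The $Z_a$ are then log-concave and centred, with covariance $\Sigma$.

Put $r=2^{-j}\operatorname{tr}\Sigma$. By (F3), the event $|Z_a|^2>C\ell^2\operatorname{tr}\Sigma$ has probability at most $e^{-\ell}$, and contributes at most $e^{-\ell}\operatorname{tr}\Sigma$ to $\mathbb E|Z_a|^2$. Off this event, the vector $(\Sigma+rI)^{-1/2}Z_a$ has squared norm at most $CN/\ell^2$. Its second moment matrix is at most $I$.

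The matrix Bernstein inequality [27] shows that the empirical second moment of these truncated vectors is within $1/4$ of its mean, except with probability $2de^{-c\ell^2}$. The scalar inequality applies in the same way to $|Z_a|^2/\operatorname{tr}\Sigma$. So, except with probability $2Ne^{-\ell}$,
$$\tfrac12(\Sigma+rI)\preceq\hat\Sigma+rI\preceq\tfrac32(\Sigma+rI),\qquad r/2\le\hat r\le2r .$$

It follows that $\Sigma\preceq4D$. Moreover $3(D^*+rI)$ is feasible in step 3, so $\operatorname{tr}D\le3\kappa\tau_*(1+2^{-j}d)$. Corollary 4.4(a) now gives (5.1). The last stage has $2^{-j}d\le1$, and by (4.1) the failure probabilities sum to at most $\delta$. ∎

**Example 5.2.** Consider the latent Gaussian model
$$X\sim N(0,\Omega^{-1}),\qquad y_i\mid X\sim\operatorname{Bernoulli}\big(1/(1+e^{-X_i})\big),$$
where $\Omega_{ii}\ge1$ and any subset of the $y_i$ is observed. The posterior is log-concave, with $\Omega_{ii}\le\partial_{ii}U\le\Omega_{ii}+1/4$. After rescaling the coordinates it belongs to $\mathcal C(5/4)$, however strong the dependence in $\Omega$. Given a warm start, Theorems 4.1 and 5.1 apply.

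**Remark 5.3.** Three questions remain open.

1. Our upper bounds are polynomial in $\log M$ and use restarts from $\nu$. We do not know the price of adaptation for a single trajectory from a cold start.
2. The lower bounds do not apply to algorithms that evaluate $U$ or its derivatives.
3. We have matched Theorem 3.2(a) at the two ends of the range of $B$, but not in between.

## 6. Proof of Theorem 3.2

Note that $k\ge B^2$ and $kB\ge d/2$. Write the potential of (3.1) as
$$U(x)=\tfrac12|x-b|^2-h(w_S(x)),\qquad h(w)=\log\int_{-\sqrt B}^{\sqrt B}e^{\theta w-\theta^2/2-\theta^2/B}\,d\theta .$$
The function $h$ is even. Its first two derivatives are the mean and variance of $\theta$, so $|h'|\le\sqrt B$ and $0\le h''\le1$. Also $|\phi|\le R+2$ and $\phi'^2+\phi''^2\le1$, the latter because $(1+r^2)e^{-r^2}\le1$.

If $\phi$ were the identity, $\pi_{S,b}$ would be the law of
$$X=b+\sqrt{B/k}\;\zeta\,\mathbf 1_S+\xi,\tag{6.1}$$
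where $\zeta$ is independent of $\xi$ and has density $q(z)\propto e^{\gamma z-z^2}$ on $[-1,1]$.

**Lemma 6.1.** *For large $d$:*

*(a) $U$ is convex, $2/3\le\partial_{ii}U\le4/3$, and $\tau_*\le8d$;*

*(b) $\pi_{S,b}$ is within $2/d$ of the law of (6.1) in total variation;*

*(c) $\nu_b\le4\sqrt B\,e^{|\gamma|}\pi_{S,b}$.*

*Proof.* (a) We have $|\partial_{ii}U-1|\le\sqrt{B/k}+1/k\le1/3$.

Consider the joint potential of $(x,\theta)$ in (3.1), and put $u=\theta/\sqrt k$, so that $u^2\le1/B$. In the direction $(a,\sqrt k\,\eta)$, a coordinate $i\in S$ contributes to its Hessian the amount
$$(1-u\phi'')a_i^2-2\phi'a_i\eta+(1+2/B)\eta^2 .$$
Minimizing over $\eta$ and using $\phi'^2\le1-\phi''^2$, we see that this is at least
$$\Big(\frac{2/B+\phi''^2}{1+2/B}-|u\phi''|\Big)a_i^2\ge\Big(\frac1B-\frac{u^2}2\Big)a_i^2\ge\frac{a_i^2}{2B}.$$
By Prékopa's theorem, $\nabla^2U\succeq D^{-1}$, where $D_i=2B$ on $S$ and $D_i=1$ elsewhere. Since $\operatorname{tr}D\le3d$, (F2) and Lemma 4.3 give $\tau_*\le8d$.

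(b) The unnormalized joint densities of $(x,\theta)$, with and without the cutoff, agree on $\{\max_{i\in S}|x_i|\le R\}$. Under either law, given $\theta$, each coordinate has density at most $Ce^{-z^2/2+|z|/2}$. So this set has probability at least $1-1/d$ under both.

(c) By the comparison in (b),
$$\mathbb E_{\nu_b}e^{h(w_S)}\le2\sqrt B\int_{-1}^1e^{\gamma z-z^2}dz\le4\sqrt Be^{|\gamma|}.$$
Also $e^{h}\ge e^{h(0)}\ge1$. Together these bound $d\nu_b/d\pi_{S,b}$. ∎

Lemma 6.1 proves the first assertions of the theorem.

From now on, regard a draw from $\nu_b$ as $d$ scalar draws, one at each coordinate. Let $N_i$ be the total number of draws at coordinate $i$. Every scalar draw has a potential with second derivative at least $2/3$. By (F2), if the derivatives of two such potentials differ by at most $\lambda$, then
$$\text{the relative entropy between the two draws is at most }\tfrac34\lambda^2.\tag{6.2}$$

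The next lemma says that the algorithm cannot locate $S$. It is proved by a change of measure of the kind used for bandit problems [3].

**Lemma 6.2.** *Fix $b$ and $\varepsilon\in(0,1)$, and let $S$ be uniformly distributed. Suppose that an algorithm of cost at most $n\le\varepsilon^3k^2/(R+2)^2$ outputs $a_1,\dots,a_d\in[0,1]$. Then*
$$\frac1k\,\mathbb E\sum_{i\in S}a_i\le\frac1{kB}\,\mathbb E\sum_{i=1}^da_i+3\varepsilon .$$

*Proof.* Put $n_0=n/(\varepsilon k)$. Let $E_j$ be the event that at most $n_0$ draws are made in $G_j$. In every run, at most $\varepsilon k$ of these events fail.

Fix $j$ and condition on $S\setminus G_j$. Stop the algorithm just before it exceeds $n_0$ draws in $G_j$. Let $\mathbb P_i$ be the law of the stopped run when $S\cap G_j=\{i\}$. Let $\mathbb P_0$ be its law when the term from $G_j$ is deleted from $w_S$. These two models differ in only two kinds of conditional draw.

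- At coordinate $i$, the derivatives of the potentials differ by at most $\sqrt{B/k}$.
- At another coordinate of $S$, they differ by at most $(R+2)/k$, because $h''\le1$ and $|\phi|\le R+2$.

By (6.2) and the chain rule,
$${\rm KL}(\mathbb P_0|\mathbb P_i)\le\frac Bk\,\mathbb E_0N_i+\frac{n(R+2)^2}{k^2}.$$
The average over $i\in G_j$ is at most $n_0/k+\varepsilon^3\le2\varepsilon^2$. By Pinsker's inequality, the average total variation distance is at most $\varepsilon$.

Let $\bar a_j$ be the average of $a_i$ over $G_j$. Changing measure twice gives
$$\frac1B\sum_{i\in G_j}\mathbb E_i[a_i\mathbf 1_{E_j}]\le\mathbb E_0[\bar a_j\mathbf 1_{E_j}]+\varepsilon\le\frac1B\sum_{i\in G_j}\mathbb E_i[\bar a_j\mathbf 1_{E_j}]+2\varepsilon .$$
Average over $S\setminus G_j$ and over $j$, and add $\varepsilon$ for the groups where $E_j$ fails. ∎

In the rest of the proof, $\varepsilon$ is a small universal constant. The constant $c$ in the theorem is chosen so that Lemma 6.2 applies.

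*Proof of Theorem 3.2(a).* Take $b=0$ and $a_i=\mathbf 1\{\hat\alpha_i>16/d\}$. Then $\sum_ia_i\le d/16\le kB/8$. By Lemma 6.2, the expected fraction of $S$ with $a_i=1$ is at most $1/4$. So for some $S$, with probability at least $1/2$, the set
$$S'=\{i\in S:\hat\alpha_i\le16/d\}$$
has at least $k/2$ elements.

On this event, let $f(x)=k^{-1/2}\sum_{i\in S'}x_i$. By (6.1) and Lemma 6.1(b), each of $\{f\ge\sqrt B/4\}$ and $\{f\le-\sqrt B/4\}$ has probability at least $c$ under $\pi_{S,0}$. Hence $\operatorname{Var}f\ge cB$. The conditional variances are at most $3/2$, so
$$\sum_i\hat\alpha_i\|f-P_if\|^2\le24/d .$$
Therefore $\tau(\hat\alpha)\ge cBd$, and $\tau_*\le8d$ gives the claim. ∎

*Proof of Theorem 3.2(b).* Let $S$ be uniform, and let $b_i=\omega_i/\sqrt B$ for independent uniform signs $\omega_i$. Then $\gamma=k^{-1/2}\sum_{i\in S}\omega_i$. Let $X$ be the output and put $g=\operatorname{sign}\sum_{i\in S}X_i$. We bound $\mathbb E[g\gamma]$ from above and from below.

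*Upper bound.* Given $S$, a draw at coordinate $i$ depends on $b$ only through $b_i$. So the posterior law of the signs, given $S$ and the history, remains a product measure. Their posterior means $\hat\omega_i$ are martingales, and they are orthogonal because only one of them moves at each step.

By (6.2), one draw carries at most $3/B$ of information about $\omega_i$. By Pinsker's inequality, the corresponding increment of $\hat\omega_i$ has conditional second moment at most $6/B$. Stopping after $B$ draws at coordinate $i$, we find that the final posterior mean satisfies
$$\mathbb E[\hat\omega_i^2\mid S]\le\frac6B\,\mathbb E[\min(N_i,B)\mid S]+\mathbb P(N_i>B\mid S)\le7\,\mathbb E[a_i\mid S],$$
where $a_i=\min(1,N_i/B)$. Since $\sum_ia_i\le n/B$, Lemma 6.2 gives
$$\mathbb E[g\gamma]\le\Big(\frac1k\,\mathbb E\sum_{i\in S}\hat\omega_i^2\Big)^{1/2}\le\Big(\frac{14n}{Bd}+21\varepsilon\Big)^{1/2}.\tag{6.3}$$

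*Lower bound.* Let $p(\gamma)$ be the mean of $\operatorname{sign}\sum_{i\in S}X_i$ under (6.1). It is an odd function of $\gamma$. For $\gamma\ge0$,
$$p(\gamma)\ge\int_0^1\big(2\Phi(\sqrt Bz)-1\big)\big(q(z)-q(-z)\big)\,dz\ge0,$$
where $\Phi$ is the standard normal distribution function. The integral is at least $c$ when $\gamma\ge1/2$. Since $\mathbb E\gamma^2=1$ and $\mathbb E\gamma^4\le3$, the Paley–Zygmund inequality gives $\mathbb E[\gamma p(\gamma)]\ge c_1$ for a universal $c_1>0$.

Suppose that the output were within $c_1/8$ of the target in total variation for every admissible instance. Lemma 6.1(b) would then give, for large $d$,
$$\mathbb E[g\gamma]\ge c_1-2\Big(\frac{c_1}8+\frac2d\Big)-2\,\mathbb E\big[|\gamma|;\,|\gamma|>\tfrac12\log d\big]\ge\frac{c_1}2 .$$
This contradicts (6.3) when $\varepsilon$ and $n/(Bd)$ are small enough. ∎
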